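\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rc}[1]{\|#1\|_{\mathrm{rc}}}

\title{Well-Conditioned Gaussian Graphical Models of Bounded Degree Have Local Factorizations on Which Belief Propagation Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether Gaussian belief propagation (GBP) converges depends on how the joint distribution is factorized. We show that a good factorization exists for every Gaussian model with bounded interaction range and bounded condition number on a network of bounded degree. Its factors have a radius that does not depend on the size of the network, and it uses no auxiliary variables. On it, undamped synchronous GBP converges to the exact means from every initialization with nonnegative inverse variances, with error $O(2^{-\ell})$ after $\ell$ iterations. In general some of the factors have a small negative precision. If the distribution is the posterior of a distributed linear Gaussian model with bounded signal-to-noise ratio, then the new factorization is again a linear Gaussian model, on every bounded-degree topology. For models of range one and condition number $\kappa\ge 2$, we construct convergent linear Gaussian factorizations of radius $O(\sqrt\kappa\log^2\kappa)$ on lattices of fixed dimension, and of radius $O(\sqrt\kappa\log\kappa\log n)$ on arbitrary networks of $n$ agents. For linear Gaussian factorizations both bounds are optimal up to powers of $\log\kappa$, the first in dimension at least two. The belief variances converge as well, but need not be exact.
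\end{abstract}

\section{Introduction}

Consider a Gaussian density
\[
q(x)\propto\exp\Big\{-\tfrac12x^TJx+h^Tx\Big\},\qquad J\succ0,
\]
whose variables belong to the agents of a network. Gaussian belief propagation (GBP) tries to give each agent its own entry of $\mu=J^{-1}h$ by local message passing. The algorithm is not determined by $q$. One first writes $q$ as a product of factors, and each such product gives a different recursion.

Du, Ma, Wu, Kar and Moura \cite{Du1,Du2} showed that this freedom is useful. They factorize $q$ as the posterior of a distributed linear Gaussian model. They prove that the message inverse variances then always converge, that the means converge exactly when a spectral radius is below one, and that this holds when the factor graph has a single loop. They also give a $4\times4$ matrix $J$ that is not walk-summable but has such a single-loop factorization. Their example raises a general question: \emph{which Gaussian distributions have a local factorization on which GBP converges?}

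Being a linear Gaussian model is not enough for the given factorization to work. On a ring of $n\ge4$ agents with standard normal priors, let
\begin{equation}\label{ring}
y_i=x_{i-1}+x_i+x_{i+1}+z_i,\qquad z_i\sim\mathcal N(0,1/3).
\end{equation}
At the fixed point, the messages from variables have inverse variance $3$ and the messages from factors have inverse variance $1$. An error common to all message means is then multiplied by $-4/3$ in each iteration. So the spectral condition fails for every $n$, although the condition number of $J$ is at most $28$. Merging all observations into one factor restores convergence, but amounts to centralized processing. We want factors whose size does not grow with $n$.

Earlier work mostly either fixes the factorization or changes the algorithm. For pairwise factors, convergence is known under diagonal dominance \cite{WF} and walk-summability \cite{MJW}, and further criteria are given in \cite{SW,LW}. Diagonal loading with an outer loop \cite{JBD} and node regularization \cite{Kamper} alter the updates. Damping alone can fail even when the variances converge \cite[Remark 8.19]{Wat}. Apart from \cite{Du1,Du2}, the closest work is that of Ruozzi and Tatikonda \cite{RT}, whose reweighting with integer weights amounts to splitting pairwise factors. They prove that suitable weights make the variances converge for every $J\succ0$, and they observe convergence of the means experimentally.

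In this paper we leave the algorithm unchanged and design the factorization. On a network of bounded degree, every $J$ of bounded range and bounded condition number has a convergent factorization of bounded radius, if weak factors of negative precision are allowed (Theorem~\ref{main}(a)). Every distributed linear Gaussian model of bounded degree, range and signal-to-noise ratio, such as (\ref{ring}), has the same posterior as a linear Gaussian model of bounded radius on which GBP converges (Theorem~\ref{main}(b)). Neither statement restricts the loops of the network or requires weak coupling. Negative factors are also unnecessary on bounded-degree classes with Property~A, such as planar networks (Corollary~\ref{propA}). Finally, we determine the worst-case radius of a convergent linear Gaussian factorization up to powers of $\log\kappa$, where $\kappa$ is the condition number. For $J$ of range one it is $\sqrt\kappa$ on lattices of fixed dimension at least two, and $\sqrt\kappa\log n$ on large arbitrary networks (Theorems~\ref{explicit} and~\ref{lower}).

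The factorizations are perturbations of Cholesky factorizations. Sparse approximate Cholesky factors and multicolor orderings are classical \cite{Vecchia,Saad}, and Jacobi iteration has been used to apply such factors \cite{ACD}. Here, however, the factors must multiply to $q$ exactly, so the truncation error has to be put back as additional factors. There are many of these, and they create many loops. The main work is to show that GBP tolerates them, to choose them with positive precision, and to find an elimination order that does not amplify them too much.

\section{Distributed Inference with GBP on a Local Factorization}

There are $n$ agents, and agent $i$ holds the scalar $x_i$. Unless stated otherwise, $\dist(i,j)$ is the hop distance in the network. A matrix $X$ has \emph{range} $r$ if $X_{ij}=0$ whenever $\dist(i,j)>r$. We write $\|\cdot\|$ for the Euclidean and operator norms.

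A \emph{factorization} of $J$ is a finite decomposition
\begin{equation}\label{fact}
J=\diag(w)+\sum_f\sigma_fA_fA_f^T,\qquad w_i>0,\quad\sigma_f=\pm1,\quad A_f=(A_{fj})_j\in\mathbb R^n .
\end{equation}
It expresses the density as
\[
q(x)\propto\prod_i\exp\{-\tfrac12w_ix_i^2+h_ix_i\}\prod_f\exp\{-\tfrac12\sigma_f(A_f^Tx)^2\}.
\]
It has \emph{radius} $R$ if each $A_f$ is supported within distance $R$ of some agent, its owner. An agent may own several factors. The factorization is \emph{linear Gaussian} if every $\sigma_f$ equals $1$. In that case $q$ is the posterior for independent priors $\mathcal N(h_i/w_i,1/w_i)$ and scalar observations $0=A_f^Tx+z_f$ with independent standard normal noise. A prior with nonzero mean is the same as a centered prior together with an observation of $x_i$ alone.

We call a matrix \emph{$R$-local} if it is a finite sum of terms $vv^T$, each $v$ supported in a ball of radius $R$. A symmetric matrix $X$ of range $R$ with $X_{ii}\ge\sum_{j\ne i}|X_{ij}|$ is $R$-local. Indeed, it is the sum of the terms $|X_{ij}|(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^T$ for $i<j$ and a nonnegative diagonal matrix.

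The factor graph has an edge $(f,j)$ when $A_{fj}\ne0$, and sums of messages run over its edges. The message from $j$ to $f$ has inverse variance $a_{jf}$ and mean $m_{jf}$. The message from $f$ to $j$ is proportional to $\exp\{-\frac12b_{fj}x_j^2+\eta_{fj}x_j\}$. For $\ell\ge1$ the sum-product rules are
\begin{align}
a_{jf}^{(\ell)}&=w_j+\sum_{g\ne f}b_{gj}^{(\ell-1)},&
m_{jf}^{(\ell)}&=\frac{h_j+\sum_{g\ne f}\eta_{gj}^{(\ell-1)}}{a_{jf}^{(\ell)}},\label{v2f}\\
b_{fj}^{(\ell)}&=\frac{A_{fj}^2}{s_{fj}^{(\ell)}},&
\eta_{fj}^{(\ell)}&=-\frac{A_{fj}}{s_{fj}^{(\ell)}}\sum_{k\ne j}A_{fk}m_{kf}^{(\ell)},\label{f2v}
\end{align}
where $s_{fj}^{(\ell)}=\sigma_f+\sum_{k\ne j}A_{fk}^2/a_{kf}^{(\ell)}$. The integrals behind (\ref{f2v}) are finite when all $a_{kf}^{(\ell)}>0$ and $\sigma_fs_{fj}^{(\ell)}>0$, and we then call the messages \emph{well defined}. The belief variance and mean are
\begin{equation}\label{belief}
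P_j^{(\ell)}=\Big[w_j+\sum_fb_{fj}^{(\ell)}\Big]^{-1},\qquad
\mu_j^{(\ell)}=P_j^{(\ell)}\Big[h_j+\sum_f\eta_{fj}^{(\ell)}\Big].
\end{equation}
For a linear Gaussian factorization this is the recursion of \cite{Du1}.

\begin{definition}\label{conv}
A factorization is \emph{convergent with constant $C$} if the following hold.
\begin{enumerate}
\item For every $h$, every $b^{(0)}\ge0$ and every $\eta^{(0)}$, the messages are well defined, the belief variances tend to positive limits independent of the initialization, and $\|\mu^{(\ell)}-\mu\|=O(2^{-\ell})$.
\item For some $b^{(0)}\ge0$ and for $\eta^{(0)}=0$, we have $\|\mu^{(\ell)}-\mu\|\le C2^{-\ell}\|\mu\|$ for all $h$ and all $\ell$.
\end{enumerate}
\end{definition}

Multiplying $J$ by a positive number does not affect the existence of such a factorization, its radius or its constant.

\section{GBP Convergence Analysis for Stable Square Roots}

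This section gives a convergence criterion that involves neither the number of factors nor their sizes. This matters because the factors will grow as the truncation error is reduced.

Let $\rc{X}$ be the largest absolute row or column sum of $X$. This norm is submultiplicative. By the Cauchy--Schwarz inequality, the entrywise product satisfies $\rc{X\circ Y}\le\|X\|\,\|Y\|$.

\begin{definition}
Let $A$ be a square matrix with diagonal entries $\alpha_i>0$, and put $N=I-\diag(\alpha)^{-1}A$ and $M=N\circ N$. For $K\ge2$, the matrix $A$ is \emph{$K$-stable} if
\[
K^{-1}\le\alpha_i\le K,\qquad\sum_{t\ge0}2^t\|N^t\|\le K,\qquad\sum_{t\ge0}\rc{M^t}\le K .
\]
\end{definition}

Throughout this section $A$ is $K$-stable, $0<\delta\le1$, and the factorization has the form
\begin{equation}\label{form}
\begin{gathered}
J=\delta I+A^TA+\sum_g\sigma_gB_gB_g^T,\\
\sum_{\sigma_g=1}B_gB_g^T\preceq2\delta I,\qquad
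\sum_{\sigma_g=-1}B_gB_g^T\preceq\frac\delta8I .
\end{gathered}
\end{equation}
Thus $w_i=\delta$. Row $i$ of $A$ is the \emph{main factor} $i$, and the vectors $A_g=B_g$ are the \emph{weak factors}. The edge between main factor $j$ and variable $j$ is \emph{principal}, and all other edges are \emph{secondary}. A sum over $f\ne j$ runs over the secondary edges at variable $j$. The \emph{standard initialization} is $b_{jj}^{(0)}=\alpha_j^2$, with all other entries of $b^{(0)}$ and all of $\eta^{(0)}$ equal to zero.

\subsection{Analysis of the Message Inverse Variances}

Put
\[
v_j^{(\ell)}=1/b_{jj}^{(\ell)},\qquad\beta_j^{(\ell)}=\delta+\sum_{f\ne j}|b_{fj}^{(\ell)}| .
\]
We show that, for small $\delta$, each variable receives almost all of its precision along its principal edge.

\begin{proposition}\label{var}
For every $b^{(0)}\ge0$ the messages are well defined, all $a_{jf}^{(\ell)}\ge\delta/2$, and the belief variances tend to positive limits independent of $b^{(0)}$. Moreover, there is $\ell_0$ such that for $\ell\ge\ell_0$,
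\begin{equation}\label{bounds}
a_{jj}^{(\ell+1)}\le\beta_j^{(\ell)}\le8K\delta,\qquad
v_j^{(\ell)}\le2K^3,\qquad
1/a_{jf}^{(\ell+1)}\le v_j^{(\ell)}\quad(f\ne j).
\end{equation}
For the standard initialization one can take $\ell_0=0$.
\end{proposition}

\begin{proof}
Suppose that all $a_{kf}\ge\delta/2$, as is true at $\ell=1$. For a positive factor, $0<b_{fj}\le A_{fj}^2$. For a negative factor, $\sum_kB_{gk}^2/a_{kg}\le1/4$, so $s_{gj}\le-3/4$ and $|b_{gj}|\le\frac43B_{gj}^2$. Hence
\begin{equation}\label{neg}
\sum_{\sigma_g=-1}|b_{gj}|\le\delta/6 .
\end{equation}
The next values $a'_{jf}$, and the belief inverse variances, therefore lie in $[\delta/2,\bar a]$ with $\bar a=3\delta+\|A\|^2$. By induction all messages are well defined.

As in \cite{Du1}, we compare inverse variances on a logarithmic scale. For either sign of $\sigma_g$,
\[
\sum_{k\ne j}\Big|\frac{\partial b_{gj}}{\partial\log a_{kg}}\Big|
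=|b_{gj}|\,\frac{s_{gj}-\sigma_g}{|s_{gj}|}\le|b_{gj}| .
\]
By (\ref{neg}), $\sum_{g\ne f}|b_{gj}|\le a'_{jf}-2\delta/3$. So on the box $\delta/2\le a\le\bar a$, the Jacobian of $\log a\mapsto\log a'$ has absolute row sums at most $1-2\delta/(3\bar a)$. The map is a contraction of this box, which proves the convergence statement.

The first inequality in (\ref{bounds}) is immediate from (\ref{v2f}). The last follows from (\ref{v2f}) and (\ref{neg}). For a main factor $i\ne j$ we have $s_{ij}\ge\alpha_i^2/a_{ii}$, so $b_{ij}\le N_{ij}^2a_{ii}$. Also $v_i=\alpha_i^{-2}+\sum_{k\ne i}N_{ik}^2/a_{ki}$. Therefore, entrywise,
\[
\beta^{(\ell+1)}\le4\delta\mathbf1+M^T\beta^{(\ell)},\qquad
v^{(\ell+1)}\le K^2\mathbf1+Mv^{(\ell)} .
\]
The vectors $\beta^{(1)}$ and $v^{(1)}$ are finite, and $\sum_t\rc{M^t}\le K$. Iterating gives the remaining bounds for all large $\ell$. For the standard initialization, $\beta^{(0)}=\delta\mathbf1$ and $v^{(0)}\le K^2\mathbf1$, so they hold for all $\ell\ge0$.
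\end{proof}

\subsection{Analysis of the Message Means}

We first remove the data. Put $\xi_f^*=-\sigma_fA_f^T\mu$, so that $J\mu=h$ reads $\delta\mu_j=h_j+\sum_fA_{fj}\xi_f^*$. Substitution shows that
\begin{equation}\label{ref}
\eta_{fj}^{*(\ell)}=b_{fj}^{(\ell)}\mu_j+A_{fj}\xi_f^*,\qquad
m_{jf}^{*(\ell)}=\mu_j-A_{fj}\xi_f^*/a_{jf}^{(\ell)}
\end{equation}
solves the mean equations in (\ref{v2f}) and (\ref{f2v}), with belief mean $\mu$ at every iteration. This does not require the inverse variances to have converged. We subtract (\ref{ref}), and for the rest of this section $\eta$ and $m$ denote the differences. They satisfy (\ref{v2f}) and (\ref{f2v}) with $h=0$, and (\ref{belief}) with $h=0$ gives the error $\mu^{(\ell)}-\mu$.

The state entering iteration $\ell$ consists of the three vectors
\[
e=\mu^{(\ell-1)}-\mu,\qquad
p_j=\sum_{f\ne j}\eta_{fj}^{(\ell-1)}=a_{jj}^{(\ell)}m_{jj}^{(\ell)},\qquad
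d_{jf}=m_{jf}^{(\ell)}-e_j ,
\]
where $d$ is indexed by the secondary edges. Put $Z=\|e\|+\|p\|+\|d\|$, and let primes denote the corresponding quantities one iteration later. We write $X\lesssim Y$ if $X\le K^cY$ for an absolute constant $c$.

\begin{proposition}\label{mean}
For $\ell>\ell_0$,
\[
\|p'-N^Tp\|\lesssim\delta Z,\qquad
\|d'\|\lesssim\|p\|+\delta Z,\qquad
\|e'-Ne\|\lesssim\|p\|+\|d\|+\delta Z .
\]
\end{proposition}

\begin{proof}
Unprimed messages belong to iteration $\ell$. We use (\ref{bounds}), the bound $\|N\|\le K$, and the fact that each row of a matrix has norm at most the operator norm. The mean sent to variable $i$ along its principal edge is
\[
u_i=\eta_{ii}/b_{ii}=\sum_{k\ne i}N_{ik}(e_k+d_{ki}).
\]
The Cauchy--Schwarz inequality in each row gives
\begin{equation}\label{u}
\|u-Ne\|\le\|N\|\,\|d\|,\qquad\|u\|\lesssim Z .
\end{equation}
For every factor put $s_f=\sigma_f+\sum_kA_{fk}^2/a_{kf}$ and $\xi_f=-s_f^{-1}\sum_kA_{fk}m_{kf}$. The proof of Proposition~\ref{var} shows that $|s_f|\ge3/4$. Since $s_f=s_{fj}+A_{fj}^2/a_{jf}$, equation (\ref{f2v}) on a secondary edge becomes
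\begin{equation}\label{split}
\eta_{fj}=\omega_{fj}+b_{fj}\big(e_j+d_{jf}+\omega_{fj}/a_{jf}\big),\qquad\omega_{fj}=A_{fj}\xi_f .
\end{equation}

For a main factor $i$ we have $s_i=\alpha_i^2(v_i+1/a_{ii})$ and $\sum_kA_{ik}m_{ki}=\alpha_i(p_i/a_{ii}-u_i)$. Hence
\[
\omega_{ij}=N_{ij}\tilde p_i,\qquad
\tilde p_i=\frac{p_i-a_{ii}u_i}{1+a_{ii}v_i},\qquad
\|\tilde p-p\|\lesssim\delta Z .
\]
Let $B$ be the matrix with rows $B_g^T$, so that $\|B\|^2\le3\delta$. Let $\xi_B$ collect the $\xi_g$ of the weak factors. Then $\|\xi_B\|\le\frac43\|B\|(\|e\|+\|d\|)$, so $\|B\|\,\|\xi_B\|\le4\delta Z$. The vector $\big(\sum_{f\ne j}\omega_{fj}\big)_j$ equals $N^T\tilde p+B^T\xi_B$, and $\|\omega\|\le\|N\|\,\|\tilde p\|+\|B\|\,\|\xi_B\|$. Consequently
\begin{equation}\label{omega}
\Big\|\Big(\sum_{f\ne j}\omega_{fj}\Big)_j-N^Tp\Big\|\lesssim\delta Z,\qquad
\|\omega\|\lesssim\|p\|+\delta Z .
\end{equation}
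By (\ref{split}) and (\ref{bounds}),
\[
\sum_{f\ne j}|\eta_{fj}-\omega_{fj}|\lesssim\delta\Big(|e_j|+\max_{f\ne j}|d_{jf}|+\max_{f\ne j}|\omega_{fj}|\Big).
\]
As a vector indexed by $j$, the right side has norm $\lesssim\delta Z$. With (\ref{omega}) this proves the first claim. It also shows that the restriction of $\eta$ to the secondary edges has norm $\lesssim\|p\|+\delta Z$.

Finally, (\ref{belief}) and (\ref{v2f}) give
\begin{equation}\label{next}
e'_j=\frac{u_j+v_jp'_j}{1+v_ja'_{jj}},\qquad
d'_{jf}=\frac{b_{fj}e'_j-\eta_{fj}}{a'_{jf}} .
\end{equation}
The first formula yields $\|e'-u\|\lesssim\delta\|u\|+\|p'\|$. With (\ref{u}) this proves the third claim, and in particular $\|e'\|\lesssim Z$. The second formula and (\ref{bounds}) then prove the second claim.
\end{proof}

\subsection{Convergence of the Beliefs}

Apart from the terms of order $\delta$, the vector $p$ evolves on its own, $d$ is driven by $p$, and $e$ is driven by both. A small-gain argument therefore applies.

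\begin{theorem}\label{crit}
There is an absolute constant $c_0\ge1$ such that, if $A$ is $K$-stable and $0<\delta\le K^{-c_0}$, every factorization of the form (\ref{form}) is convergent with constant $K^{c_0}$.
\end{theorem}

\begin{proof}
The variances are covered by Proposition~\ref{var}. Let $(e_k,p_k,d_k)$ be the state entering iteration $\ell_0+1+k$, and let $Z_0$ be the initial value of $Z$. Fix $T$ and put $\Sigma_p=\sum_{k=0}^T2^k\|p_k\|$. Define $\Sigma_d$ and $\Sigma_e$ in the same way, and let $\Sigma$ be the sum of the three. If $p_{k+1}=N^Tp_k+\zeta_k$, then stability gives
\[
\Sigma_p\le K\Big(\|p_0\|+2\sum_{k<T}2^k\|\zeta_k\|\Big),
\]
and likewise for $e$ with $N$ in place of $N^T$. Proposition~\ref{mean} yields
\[
\Sigma_p\lesssim Z_0+\delta\Sigma,\qquad
\Sigma_d\lesssim Z_0+\Sigma_p+\delta\Sigma,\qquad
\Sigma_e\lesssim Z_0+\Sigma_p+\Sigma_d+\delta\Sigma .
\]
Thus $\Sigma\le K^c(Z_0+\delta\Sigma)$ for an absolute $c$. If $\delta\le K^{-c-1}$, then $\Sigma\le2K^cZ_0$ for every $T$. Hence $\|\mu^{(\ell_0+k)}-\mu\|\lesssim2^{-k}Z_0$.

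For the standard initialization, $\ell_0=0$ and the initial differences are $\eta_{fj}=-b_{fj}^{(0)}\mu_j-A_{fj}\xi_f^*$. The matrix with rows $A_f^T$ has norm $\lesssim1$, and $\|\xi^*\|\lesssim\|\mu\|$. So $\eta$ and $(\sum_f\eta_{fj})_j$ both have norm $\lesssim\|\mu\|$. Since $P_j^{(0)}\le K^2$, the same bound holds for $e_0$ and $p_0$. It holds for $d_0$ by the second formula of (\ref{next}). Thus $Z_0\lesssim\|\mu\|$, and it remains to take $c_0$ large enough.
\end{proof}

\section{Construction of Convergent Factorizations}

By Theorem~\ref{crit}, we need a stable approximate square root of bounded range and a local decomposition of the remainder. We start with two elementary tools.

\begin{proposition}\label{ops}
There is an absolute constant $c_1$ with the following properties.
\begin{enumerate}
\item[(a)] If $A$ is $K$-stable and $\|A'-A\|\le K^{-c_1}$, then $A'$ is $2K$-stable.
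\item[(b)] If $A$ is block triangular with at most $\chi$ diagonal blocks, each of them $K$-stable, and $\|A\|\le K$, then $A$ is $(\chi K)^{7\chi}$-stable.
\end{enumerate}
\end{proposition}

\begin{proof}
Expand $(X+Y)^t$ into words and group them by the number $k$ of letters $Y$. For $z>0$ and any submultiplicative norm,
\begin{equation}\label{words}
\sum_tz^t\|(X+Y)^t\|\le\sum_k\Big(\sum_tz^t\|X^t\|\Big)^{k+1}(z\|Y\|)^k .
\end{equation}
In (a), once $c_1$ is large, each diagonal entry changes by at most a factor $2$ and $\|N'-N\|\lesssim\|A'-A\|$. Also $\rc{M'-M}\le\|N'-N\|\,\|N'+N\|$. Apply (\ref{words}) to $N'$ with $z=2$ and to $M'$ with $z=1$.

In (b), let $X$ be the block diagonal part of $N$ and $Y=N-X$. Then $\sum_t2^t\|X^t\|\le\chi K$ and $\|Y\|\le2K^2$, and all words with $k\ge\chi$ vanish. The same splitting of $M$ has $\rc{Y\circ Y}\le4K^4$. Both sums are therefore at most $\chi(\chi K)^\chi(4K^4)^{\chi-1}\le(\chi K)^{7\chi}$.
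\end{proof}

The second tool is the argument of Demko, Moss and Smith \cite{DMS}.

\begin{proposition}\label{decay}
Let $I\preceq H\preceq LI$ have range $r$, and let $S$ be the Schur complement left after eliminating any set $U$ of agents. Then $I\preceq S\preceq LI$. For every $\rho\ge r$, the matrix $S$ is within
\[
\varepsilon(\rho)=110L^2\exp\{-2\rho/(r\sqrt L)\}
\]
in operator norm of a matrix of range $\rho$.
\end{proposition}

\begin{proof}
The first claim holds because $S^{-1}$ is a principal submatrix of $H^{-1}$. Let $k=\lfloor\rho/r\rfloor-1$. Chebyshev polynomials give a polynomial $\psi$ of degree less than $k$ (zero if $k=0$) with $|1/t-\psi(t)|\le2\exp\{-2k/\sqrt L\}$ on $[1,L]$. In $S=H_{U^cU^c}-H_{U^cU}H_{UU}^{-1}H_{UU^c}$, replace $H_{UU}^{-1}$ by $\psi(H_{UU})$. The result has range $(k+1)r\le\rho$, and the error is at most $2L^2\exp\{-2k/\sqrt L\}\le\varepsilon(\rho)$.
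\end{proof}

\subsection{Networks of Bounded Degree}

To obtain positive factors we use the noncommutative Positivstellensatz that goes back to Helton and McCullough \cite{HM}, in the form of \cite[Theorem 1]{Ozawa}.

\begin{quote}
Let $\mathcal A$ be a real unital $*$-algebra. Let $\mathcal C$ be a convex cone of self-adjoint elements that contains $1$ and is closed under $X\mapsto T^*XT$ for all $T\in\mathcal A$. Suppose that each generator $T$ of $\mathcal A$ satisfies $t-T^*T\in\mathcal C$ for some $t>0$. If a self-adjoint $Y$ is positive semidefinite in every Hilbert space $*$-representation in which all elements of $\mathcal C$ are, then $Y+\epsilon\in\mathcal C$ for every $\epsilon>0$.
\end{quote}

\begin{theorem}\label{main}
For all positive integers $\Delta,r$ and all $\kappa\ge1$ there are $R$ and $C$ with the following properties. Let the network have maximum degree at most $\Delta$, and let $J$ have range $r$ and satisfy $I\preceq J\preceq\kappa I$.
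\begin{enumerate}
\item[(a)] $J$ has a factorization of radius $R$, with at most three factors per agent, that is convergent with constant $C$.
\item[(b)] If $J-I$ is $r$-local, then $J$ has a linear Gaussian factorization of radius $R$, with at most $C$ factors per agent, that is convergent with constant $C$.
\end{enumerate}
\end{theorem}

Part (b) applies to every distributed linear Gaussian model whose observations have bounded radius. Measure each variable in units of its prior standard deviation. Then $J-I$ is the sum of the precision matrices of the observations, and one can take $\kappa=1+\|J-I\|$. We call $\|J-I\|$ the signal-to-noise ratio.

\begin{proof}
Replace $J$ by $2J$ and put $L=2\kappa(\Delta+1)^r$. For a number $\delta\in(0,1/2]$ to be chosen, let $H=J-2\delta I$. Then $I\preceq H\preceq LI$. The absolute row sums of $H$ are at most $L$, so $LI-H$ is $r$-local. In case (b), $H-I=(J-2I)+(1-2\delta)I$ is $r$-local as well.

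\emph{A stable square root.} Choose an integer $\rho\ge r$ with $\varepsilon(\rho)\le1/8$. Color the agents greedily with $\chi=(\Delta+1)^\rho$ colors, so that distinct agents of one color are more than $\rho$ apart. Let $\Pi_k$ be the coordinate projection onto color $k$, and let $\Pi_{<k}=\sum_{i<k}\Pi_i$. Define
\begin{equation}\label{chol}
\begin{gathered}
H_k=H-H\Pi_{<k}\big(\Pi_{<k}H\Pi_{<k}+I-\Pi_{<k}\big)^{-1}\Pi_{<k}H,\\
S_k=\Pi_kH_k\Pi_k+I-\Pi_k,\qquad A_0=\sum_{k=1}^\chi S_k^{-1/2}\Pi_kH_k .
\end{gathered}
\end{equation}
Here $H_k$ is the Schur complement after eliminating the first $k-1$ colors, extended by zero. Thus $H_k-H_{k+1}=H_k\Pi_kS_k^{-1}\Pi_kH_k$, and summing over $k$ gives $A_0^TA_0=H$. The matrix $A_0$ is block triangular. Its $k$-th diagonal block is $S^{1/2}$, where $S$ is the restriction of $H_k$ to color $k$.

A matrix of range $\rho$ is diagonal on each color. By Proposition~\ref{decay}, $S$ is within $1/8$ of a diagonal matrix, and hence within $1/4$ of its own diagonal part $D$. Since $S,D\succeq I$, we have $\|S^{1/2}-D^{1/2}\|\le\frac12\|S-D\|\le1/8$. So the off-diagonal part of $S^{1/2}$ has norm at most $1/4$, while its diagonal entries lie in $[1,\sqrt L]$. Each diagonal block is therefore $L$-stable. By Proposition~\ref{ops}(b), $A_0$ is $(K/2)$-stable with $K=2(\chi L)^{7\chi}$. This $K$ does not depend on $\delta$, and we now fix $\delta=K^{-c_0}$.

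\emph{Truncation.} Call a tuple $(H,\Pi_1,\dots,\Pi_\chi)$ of operators on a real Hilbert space \emph{admissible} if $H$ is self-adjoint, $I\preceq H\preceq LI$, and the $\Pi_k$ are mutually orthogonal projections with sum $I$. Formula (\ref{chol}) makes sense for every admissible tuple and still gives $A_0^TA_0=H$. It uses finitely many sums and products, together with the functions $t^{-1}$ and $t^{-1/2}$ of operators with spectrum in $[1,L]$. These functions are uniform limits of polynomials on $[1,L]$. Hence there is one real noncommutative polynomial $F$, depending only on $\chi$ and $L$, such that for all admissible tuples the operator $A=F(H,\Pi_1,\dots,\Pi_\chi)$ satisfies
\begin{equation}\label{F}
\|A-A_0\|\le K^{-c_1},\qquad\|H-A^TA\|\le\delta/2 .
\end{equation}
For our matrices, $A$ is $K$-stable by Proposition~\ref{ops}(a). The ranges of $A$ and $E=H-A^TA$ are bounded in terms of $r$ and the degree of $F$. Moreover,
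\begin{equation}\label{rem}
J=\delta I+A^TA+(\delta I+E).
\end{equation}

\emph{Part (a).} We have
\[
\delta I+E=\delta\Big(I+\frac{E}{2\delta}\Big)^2-\frac{E^2}{4\delta}.
\]
Take the rows of $\sqrt\delta\,(I+E/(2\delta))$ as positive weak factors and the rows of $E/(2\sqrt\delta)$ as negative weak factors. Their Gram matrices have norms at most $25\delta/16$ and $\delta/16$. So (\ref{form}) holds and Theorem~\ref{crit} applies.

\emph{Part (b).} Let $\mathcal A$ be the real unital $*$-algebra generated by self-adjoint symbols $X,P_1,\dots,P_\chi$, with the relations $P_k^2=P_k$, $P_kP_l=0$ for $k\ne l$, and $\sum_kP_k=1$. Let $\mathcal C$ consist of the finite sums of terms $T^*T$, $T^*(X-1)T$ and $T^*(L-X)T$. The generators satisfy the boundedness hypothesis. Indeed, $1-P_k^2=(1-P_k)^2$, both $L+X$ and $L-X$ lie in $\mathcal C$, and
\[
2L(L^2-X^2)=(L+X)(L-X)(L+X)+(L-X)(L+X)(L-X).
\]
The representations that are positive on $\mathcal C$ are the admissible tuples. By (\ref{F}), $\delta/2+X-F^*F$ is positive semidefinite in all of them. Therefore $\delta+X-F^*F\in\mathcal C$.

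This membership is a polynomial identity that depends only on $\chi$ and $L$. Substituting our matrices gives
\[
\delta I+E=\sum_sT_s^TY_sT_s,\qquad Y_s\in\{I,\;H-I,\;LI-H\},
\]
where the ranges of the $T_s$ are bounded in terms of $\Delta,r,\kappa$. Each $Y_s$ is $r$-local, and $T_s^Tvv^TT_s=(T_s^Tv)(T_s^Tv)^T$. Hence $\delta I+E$ is $R$-local for some $R=R(\Delta,r,\kappa)$. Adding the terms that have the same owner and diagonalizing their sum leaves at most $(\Delta+1)^R$ terms per agent. Since $\delta I+E\preceq2\delta I$, equation (\ref{rem}) has the form (\ref{form}) with no negative factor, and Theorem~\ref{crit} applies.
\end{proof}

The polynomials in this proof do not depend on the network or on $h$. Given the coloring, each agent can compute its new factors from the coefficients within a bounded distance, and it can reuse them when the data change.

On many networks the hypothesis of part (b) can be dropped. A class of graphs has \emph{Property A} \cite{Yu} if for all $r$ and $\epsilon>0$ there is $r'$ such that every graph in the class carries unit vectors $\varphi_i$, supported within distance $r'$ of $i$, with $|1-\langle\varphi_i,\varphi_j\rangle|\le\epsilon$ whenever $\dist(i,j)\le r$. Examples are planar graphs of bounded degree and graphs of uniformly subexponential growth; see \cite{Elek}.

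\begin{corollary}\label{propA}
Fix a class of graphs of bounded degree with Property~A, and fix $r$ and $\kappa$. There are $R$ and $C$ such that every $J$ of range $r$ and condition number at most $\kappa$, on a graph of the class, has a linear Gaussian factorization of radius $R$ that is convergent with constant $C$.
\end{corollary}

\begin{proof}
Scale $J$ so that $I\preceq J\preceq\kappa I$. Let $\Delta$ bound the degrees, and take $\epsilon=1/(2\kappa(\Delta+1)^r)$. Put $X=J-I$ and $\tilde X_{ij}=X_{ij}\langle\varphi_i,\varphi_j\rangle$. Then $\tilde X=\sum_k\Phi_kX\Phi_k$ with $\Phi_k=\diag(\varphi_1(k),\dots,\varphi_n(k))$, so $\tilde X$ is $r'$-local. The absolute row sums of $X-\tilde X$ are at most $1/2$, so $X-\tilde X+I/2$ is $r$-local. Hence $2J-I$ is $\max(r,r')$-local, and Theorem~\ref{main}(b) applies to $2J$.
\end{proof}

This localization is the standard argument by which Property~A identifies maximal and reduced Roe algebras. Converses of that identification are the subject of the recent papers \cite{FLZ,DT}. We do not need them.

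\subsection{Explicit Bounds on the Radius}

In Theorem~\ref{main} the stability constant is exponential in the number of colors, and no useful bound on $R$ results. Since $\varepsilon(\rho)$ decays on the scale $\sqrt L$, a radius near $\sqrt\kappa$ calls for an elimination order with $\log K$ polylogarithmic. We obtain one by derandomizing randomly pivoted Cholesky \cite{CETW}, from which we take the pivot distribution and the identity $\mathbb ES'=S-S^2/\tr S$.

Given an elimination order for $H$, row $i$ of the \emph{Cholesky factor} $A$ is row $i$ of $S/\sqrt{S_{ii}}$. Here $S$ is the Schur complement present when $i$ is eliminated, extended by zero. Thus $A^TA=H$.

\begin{proposition}\label{order}
Let $H$ be an $n\times n$ matrix with $I\preceq H\preceq LI$, where $L\ge2$. Put $\nu=\lceil\log_2n\rceil+1$ and $K_0=K_0(n,L)=2n(nL^\nu)^{48}$. For some elimination order, the Cholesky factor satisfies
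\[
1\le\alpha_i\le\sqrt L,\qquad\|N^t\|\le K_04^{-t},\qquad\rc{M^t}\le K_04^{-t}\qquad(t\ge0).
\]
In particular, any direct sum of such factors of size at most $n$ is $2K_0$-stable, and $\log K_0=O(\log(2n)\log L)$.
\end{proposition}

\begin{proof}
The bound on $\alpha_i$ holds for every order, and the case $n=1$ is trivial. Let $n\ge2$. Along with $S$ we maintain a matrix polynomial $Y(z)$ and a vector $u$, starting from $Y=I$ and $u=\mathbf1$. If $i$ is eliminated next, row $i$ of $N$ is the vector $N_i$ with $N_{ij}=-S_{ij}/S_{ii}$ for $j\ne i$ and $N_{ii}=0$. We update
\[
Y'=Y+zY\mathbf e_iN_i^T,\qquad u'_j=u_j+4u_iN_{ij}^2,\qquad
S'=S-\frac{S\mathbf e_i\mathbf e_i^TS}{S_{ii}} .
\]
Column $i$ of $Y$ and the entry $u_i$ do not change from this step on. The last elimination changes neither $Y$ nor $u$, so we stop when one index remains. At that point $Y=I+zYN$ and $u^T=\mathbf1^T+4u^TM$, with $N$ and $M$ nilpotent. Let
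\[
G=\operatorname*{avg}_{|z|=4}\|Y(z)\|_F^2+\sum_ju_j,\qquad\Theta=\tr S^\nu,
\]
where the average is over the complex circle and $\|\cdot\|_F$ is the Frobenius norm. Initially $G=2n$. By Parseval's identity, its final value is
\begin{equation}\label{G}
\sum_t16^t\|N^t\|_F^2+\sum_t4^t\,\mathbf1^TM^t\mathbf1 .
\end{equation}

Consider one step. Choose $i$ with probability $\pi_i=S_{ii}/\tr S$, and put $\theta=\|S\|/\tr S$. The matrix $\sum_i\pi_i\mathbf e_iN_i^T$ is the off-diagonal part of $-S/\tr S$. Its norm is at most $\theta$, because $S$ and its diagonal part both lie between $0$ and $\|S\|I$. Also $\pi_i\|N_i\|^2\le(S^2)_{ii}/(S_{ii}\tr S)\le\theta$. For $|z|=4$, expanding the square gives
\[
\mathbb E\|Y'\|_F^2\le(1+8\theta+16\theta)\|Y\|_F^2 .
\]
Similarly $\mathbb E\sum_ju'_j\le(1+4\theta)\sum_ju_j$. Hence $\mathbb EG'\le(1+24\theta)G$.

Next, $0\preceq S'\preceq S$. If $y$ is a unit eigenvector of $S'$ with eigenvalue $\lambda$, Jensen's inequality gives $y^TS^{\nu-1}y\ge(y^TSy)^{\nu-1}\ge\lambda^{\nu-1}$. Therefore $\Theta'\le\tr(S^{\nu-1}S')$, and
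\[
\mathbb E\Theta'\le\Theta-\frac{\tr S^{\nu+1}}{\tr S}\le\Big(1-\frac\theta2\Big)\Theta .
\]
The last step uses the power mean inequality, in the form $\tr S^{\nu+1}\ge\Theta\,(\Theta/n)^{1/\nu}\ge\Theta\|S\|/2$.

Since an index always remains, $\Theta'\ge1$. By concavity of the logarithm,
\[
\mathbb E[\log G'+48\log\Theta']\le\log G+48\log\Theta .
\]
So at every step some pivot does not increase $G\Theta^{48}$, and we choose such a pivot. Then (\ref{G}) is at most $2n(nL^\nu)^{48}=K_0$, which proves the bounds.
\end{proof}

In the geometric setting the agents are points of $\mathbb R^d$, the distance is the sup-norm distance, and distinct agents are at distance at least $1$. This includes all finite subsets of the lattice $\mathbb Z^d$.

\begin{theorem}\label{explicit}
Let $J\succ0$ have range $r\ge1$ and condition number at most $\kappa$. Then $J$ has a linear Gaussian factorization of radius $r\sqrt\kappa\,\Lambda$ that is convergent with constant $\exp\Lambda$, where
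\begin{enumerate}
\item[(a)] $\Lambda=C_d\log(2\kappa)\log(2r\kappa)$ in the geometric setting, with $C_d$ depending only on $d$;
\item[(b)] $\Lambda=C\log(2\kappa)\log(2n)$ on an arbitrary network of $n$ agents, with $C$ absolute.
\end{enumerate}
Apart from one factor per agent, all factors involve at most two variables.
\end{theorem}

\begin{proof}
Scale $J$ so that $2I\preceq J\preceq LI$ with $L=2\kappa$. In each case we specify $\rho\ge r$ and $K$, put $\delta=K^{-c_0}$ and $H=J-2\delta I$, and take a Cholesky factor $A_0$ of $H$. Let $A$ be obtained from $A_0$ by deleting the entries with $\dist(i,j)>\rho$. Then $E=H-A^TA$ has range $2\rho$.

It suffices to show that $A$ is $K$-stable and $\rc E\le\delta$. For then $\delta I+E$ is diagonally dominant with norm at most $2\delta$, so it splits into positive factors on one or two variables, and Theorem~\ref{crit} applies to (\ref{rem}). We use two estimates that hold for every order. By Proposition~\ref{decay}, $|(A_0)_{ij}|\le\varepsilon(k)$ whenever $\dist(i,j)>k\ge r$. And if $\|A-A_0\|\le1$, then $\|E\|\le3\sqrt L\,\|A-A_0\|$.

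\emph{Part (b).} Put $K=4K_0(n,L)$ and use the order of Proposition~\ref{order}. We have $\|A-A_0\|\le n\varepsilon(\rho)$ and $\rc E\le\sqrt n\,\|E\|$. By Proposition~\ref{ops}(a), both requirements hold once
\[
3\sqrt L\,n^{3/2}\varepsilon(\rho)\le K^{-c_0-c_1}.
\]
This is true for some $\rho=O(r\sqrt L\log K)$, and $\log K=O(\log(2n)\log L)$.

\emph{Part (a).} Let $\rho$ be an integer. Tile $\mathbb R^d$ by half-open cubes of side $\rho$, and color the cubes with $\chi=2^d$ colors according to the parities of their positions. A cube contains at most $\rho^d$ agents, at mutual distances less than $\rho$. Agents in distinct cubes of one color are more than $\rho$ apart. Put $K_0=K_0(\rho^d,L)$ and $K=(2\chi K_0)^{7\chi}$.

Eliminate the colors one after another, and within a color the cubes one after another. Within a cube, use the order that Proposition~\ref{order} gives for the restriction of the current Schur complement to that cube. The diagonal block of $A_0$ on the cube is the Cholesky factor of this restriction. Truncation keeps these blocks and deletes all entries between distinct cubes of one color. So $A$ is block triangular with one $2K_0$-stable diagonal block per color.

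Put $\gamma=r\sqrt L$. At most $(2k+3)^d$ agents lie within distance $k+1$ of a given agent. Hence
\[
\|A-A_0\|\le\rc{A-A_0}\le\tau:=\sum_{k\ge\rho}(2k+3)^d\varepsilon(k)
=O_d\big(L^2\gamma^{d+1}\exp\{-\rho/\gamma\}\big).
\]
If $\tau\le1$, then $\|A\|\le\sqrt L+1\le2K_0$, so $A$ is $K$-stable by Proposition~\ref{ops}(b). In that case also $\rc E\le3\sqrt L\,(4\rho+1)^d\tau$. Now $\log K=O_d(\log(2\rho)\log L)$. So for $\rho\ge\gamma$, both $\tau\le1$ and $\rc E\le\delta$ follow from
\[
\rho/\gamma\ge C'_d\log(2\rho)\log L
\]
with a sufficiently large $C'_d$. Since $L\le\gamma^2$, this inequality holds for $\rho=\lceil C''_d\,\gamma\log L\log(2\gamma)\rceil$ with $C''_d$ large enough. For this $\rho$ we have $\log K=O_d(\log(2\kappa)\log(2r\kappa))$.
\end{proof}

\subsection{Lower Bounds on the Radius}

The factors $\sqrt\kappa$ and $\log n$ in Theorem~\ref{explicit} cannot be removed, even if convergence is not required. The argument is a form of the graph cover obstruction in \cite{RT}.

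\begin{theorem}\label{lower}
There is $c>0$ such that the following hold for every $\kappa\ge528$.
\begin{enumerate}
\item[(a)] On some finite subset of $\mathbb Z^2$ there is a $J\succ0$ of range $1$ and condition number at most $\kappa$, all of whose linear Gaussian factorizations have radius at least $c\sqrt\kappa$.
\item[(b)] For infinitely many $n$, some network of $n$ agents and maximum degree $3$ carries a $J\succ0$ of range $1$ and condition number at most $\kappa$, all of whose linear Gaussian factorizations have radius at least $c\sqrt\kappa\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be a connected graph on $n$ vertices with maximum degree at most $3$, girth $g$, and edge signs $\varsigma_{ij}$. Suppose that
\[
\mathcal E(x):=\sum_{ij\in\Gamma}(x_i-\varsigma_{ij}x_j)^2\ge2\gamma\|x\|^2
\]
for all $x$, where $\gamma>0$. Define $J$ by $x^TJx=\mathcal E(x)-\gamma\|x\|^2$. Its condition number is at most $6/\gamma$.

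Fix a shortest path for each unordered pair of vertices, and let $Y_{ij}$ be the product of the signs along it, with $Y_{ii}=1$. Then $\tr(JY)=-\gamma n<0$. Let the support of $v$ have diameter less than $g/3$ in $\Gamma$, and let $o,i,j$ belong to it. The three chosen paths between them form a closed walk of length less than $g$. Its edges contain no cycle, so it traverses each of them an even number of times. Hence $Y_{ij}=Y_{io}Y_{oj}$ and $v^TYv=(\sum_iY_{io}v_i)^2\ge0$. Comparing with (\ref{fact}), every linear Gaussian factorization of $J$ has a factor whose support has diameter at least $g/3$ in $\Gamma$.

For (a), let $\Gamma$ be the boundary cycle of the square $[0,k]^2$, with one negative edge. Then $g=4k$, and the least eigenvalue of $\mathcal E$ is $2-2\cos(\pi/g)\ge4/g^2$. The condition number is at most $48k^2$. Distances in $\Gamma$ are at most twice the sup-norm distances, so the radius satisfies $4R\ge g/3$. Take $k=\lfloor\sqrt{\kappa/48}\rfloor$.

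For (b), there are connected cubic graphs with arbitrarily many vertices $n_0$ and girth $\Omega(\log n_0)$ \cite{ES}. Every cubic graph has a signing whose signed adjacency matrix has largest eigenvalue at most $2\sqrt2$ \cite{MSS}. Form $\Gamma$ by replacing each edge with a path of $k$ edges, one of which carries the sign while the others are positive. Let $V_0$ be the set of original vertices. The Cauchy--Schwarz inequality on each path gives
\[
(3-2\sqrt2)\sum_{i\in V_0}x_i^2\le k\,\mathcal E(x).
\]
A vertex $j$ on a path with endpoint $i$ satisfies $x_j^2\le2x_i^2+2k\mathcal E_{\rm path}(x)$, where $\mathcal E_{\rm path}$ is the contribution of that path to $\mathcal E$. Summing,
\[
\|x\|^2\le7k\sum_{i\in V_0}x_i^2+2k^2\mathcal E(x)\le44k^2\mathcal E(x).
\]
The condition number is therefore at most $528k^2$, and $2R\ge g/3=\Omega(k\log n_0)$. Take $k=\lfloor\sqrt{\kappa/528}\rfloor$ and $n_0\ge2k$, so that $n\le2kn_0\le n_0^2$.
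\end{proof}

With $\kappa$ fixed, part (b) also shows that the negative factors in Theorem~\ref{main}(a) cannot be avoided in general.

\section{Conclusions}

We have studied how much the choice of factorization can do for GBP. For Gaussian models of bounded range and bounded condition number on networks of bounded degree, a factorization of bounded radius always makes the unmodified algorithm converge to the exact means. For linear Gaussian models of bounded degree, range and signal-to-noise ratio, it can be chosen within the same class. On lattices of fixed dimension at least two and on general networks, we have found the worst-case radius of a convergent linear Gaussian factorization up to powers of $\log\kappa$.

The new factors are larger than the original ones, and we do not claim a computational advantage over other linear solvers. The limiting belief variances remain approximations. Two questions are left open: whether the radius in Theorem~\ref{main} can be polynomial in $\kappa$, and whether the powers of $\log\kappa$ in Theorem~\ref{explicit} are needed.

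\end{document}
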